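\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\betab}{\boldsymbol{\beta}}
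\newcommand{\epsb}{\boldsymbol{\epsilon}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Gammab}{\boldsymbol{\Gamma}}
\newcommand{\Lambdab}{\boldsymbol{\Lambda}}
\newcommand{\Sigmab}{\boldsymbol{\Sigma}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wts}{\mathrm{w2s}}
\newcommand{\dsw}{d_{s\wedge w}}
\newcommand{\vari}{\mathbf{Var}}
\newcommand{\bias}{\mathbf{Bias}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\sign}{sign}

\title{One Residual and One Gaussian Integral:\\
An Elementary Proof of Weak-to-Strong Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong (W2S) generalization, a student trained on a teacher's predictions outperforms that teacher. \citet{dong2025} explain this for ridgeless regression: the student keeps the teacher's variance where their features overlap, and only a fraction of it elsewhere. Their theorem gives an identity for Gaussian features and a bound of the same order for sub-gaussian features under a small-ball condition. We prove both parts, with the accompanying bias bounds, from first principles. The identity reduces to the mean of one residual sum of squares. The bound originally relies on a PAC-Bayesian theorem of \citet{mourtada2022} about the smallest eigenvalue of a sample covariance matrix. We obtain this estimate, with the same sample size requirement and tail exponent, by applying the Cauchy--Schwarz inequality to a Gaussian density. Our argument also replaces two invalid steps of the original proof.
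\end{abstract}

\section{Introduction}
A strong pretrained model finetuned on the predictions of a weaker one often generalizes better than its supervisor~\citep{burns2024}. \citet{dong2025} trace this weak-to-strong (W2S) effect to variance reduction. In their model, a teacher with $d_w$-dimensional features is fit by least squares to $n$ labels with noise variance $\sigma^2$. A student with $d_s$-dimensional features is then fit to $N$ predictions of the teacher. If $\dsw$ measures the overlap of the two feature spaces, their main theorem states that the student's variance is
\begin{align*}
    \underbrace{\frac{\sigma^2}{n-d_w-1}}_{\text{teacher's variance per direction}}\ \cdot\
    \underbrace{\Big(\dsw+\frac{d_s}{N}(d_w-\dsw)\Big)}_{\text{directions kept by the student}}
\end{align*}
for Gaussian features. For sub-gaussian features with a small-ball condition, the variance is at most a constant multiple of this quantity.

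The formula is simple, but the known argument for the full theorem is long. The student's factor comes from an extended trace computation. Beyond the Gaussian case, the teacher's factor is imported from the main technical theorem of \citet{mourtada2022}, whose proof combines truncation, a PAC-Bayesian inequality, and non-Gaussian smoothing. This raises a question:
\begin{center}
    \emph{Can the whole theorem be proved directly, without importing a random matrix estimate?}
\end{center}

Two observations suffice. For the student, we compute what it \emph{discards}. This is the residual of regressing the weak features on the strong ones, which has $N-d_s$ degrees of freedom. For the teacher, we look at the \emph{density} of the noise in its coefficients. Given the Gram matrix $\Gb$ of the whitened features, this noise has law $\Ncal(\mathbf 0,\Gb^{-1})$ after division by $\sigma$. Its unconditional density at $\thetab$ is therefore proportional to
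\begin{align*}
    \E\Big[\sqrt{\det\Gb}\ e^{-\thetab^\top\Gb\thetab/2}\Big]
    \le \big(\E\det\Gb\big)^{1/2}\big(\E e^{-\thetab^\top\Gb\thetab}\big)^{1/2}.
\end{align*}
Isotropy controls the first factor, and the small-ball condition in the single direction $\thetab$ controls the second. Thus the noise is rarely large, and so $\Gb$ rarely has a small eigenvalue. No supremum over directions has to be estimated.

We make the following contributions.
\begin{itemize}[leftmargin=*]
    \item We give a short, self-contained proof of the W2S theorem, covering the Gaussian identity, the sub-gaussian bound, and the bias (Theorem~\ref{thm:w2s}).
    \item Its only auxiliary result is a version of Mourtada's lower-tail bound, which we prove without truncation, nets, or empirical process theory (Lemma~\ref{lem:tail}).
    \item We show by example that the Gaussian identity needs joint Gaussianity of teacher and student, and that the constant in the general bound must depend on the tails of the features (Proposition~\ref{pro:examples}).
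\end{itemize}

\subsection{Related works}
We discuss analyses of W2S in regression, and then the sources of the ideas used in our proof.

\paragraph{W2S in regression.}
The model and the theorem are due to \citet{dong2025}, and we know of no proof of the full theorem other than theirs. We retain their whitening, their separation of the two samples by independence, and their treatment of the bias. \citet{liu2026} extend the model to spurious correlations, in the proportional asymptotic limit. Other two-stage linear and random feature models are studied by \citet{moniri2025}, \citet{wu2026}, and \citet{zeinalpour2026}.

\paragraph{Least squares with random design.}
The mean of a residual sum of squares and the $\chi^2$ derivation of the inverse Wishart mean are textbook arguments~\citep{anderson2003}; we write out both. Under a small-ball condition, \citet[Theorem~4]{mourtada2022} bounds the lower tail of the smallest sample eigenvalue all the way to zero, extending the PAC-Bayesian method of \citet{oliveira2016}. Lemma~\ref{lem:tail} is that statement with the constant $3C^4e^{1+9/\alpha}$ replaced by $C^3e^{15/\alpha}$, so our contribution there is the proof. Mourtada also pairs the bound with fourth moments to handle misspecified regression, and our estimate for the non-Gaussian student is in the same spirit.

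\paragraph{Gaussian test vectors and determinants.}
Estimating the norm of an inverse matrix through its action on a Gaussian vector is a device from \citet{sankar2006}. \citet[Proposition~7]{elhanchi2024} relate the quantiles of the same noise vector that we use to the smallest sample eigenvalue. The expected Gram determinant is classical~\citep{vandervaart1965}, and tensorizing small-ball bounds by the Laplace transform is standard~\citep{rudelson2008}. We have not seen these ingredients combined through the density bound above.

\subsection{Notations}
We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse, and $\preceq$ for the positive semidefinite order. The standard basis vectors are $\eb_1,\eb_2,\dots$. A random vector $\gammab$ is isotropic if $\E[\gammab\gammab^\top]=\Ib$. A tilde marks quantities computed on the labeled sample.

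\section{Problem setup}\label{sec:setup}
We recall the model of \citet{dong2025} in two parts: the features and the finetuning procedure. A random input $\xb$ has label $y=f_*(\xb)+z$, where $z\sim\Ncal(0,\sigma^2)$ is independent of $\xb$ and $f_*(\xb)=\phi_*(\xb)^\top\thetab_*$ for a fixed $\thetab_*\in\R^d$.\footnote{\citet{dong2025} also assume $|f_*|\le1$, $\rho_s<\rho_w$, $\rho_s+\rho_w\ll\sigma^2$, and $d_s,d_w\ll d$. We need none of these. For Gaussian $\phi_*$, the first would force $f_*=0$.}

\subsection{Weak and strong features}
\begin{assumption}[Features]\label{asm:features}
    The weak, strong, and ground truth features $\phi_w(\xb),\phi_s(\xb),\phi_*(\xb)\in\R^d$ are centered and sub-gaussian. Their covariances $\Sigmab_w,\Sigmab_s,\Sigmab_*$ satisfy $\E[\phi_a(\xb)\phi_b(\xb)^\top]=\Sigmab_a^{1/2}\Sigmab_b^{1/2}$ for all $a,b\in\{w,s,*\}$.
\end{assumption}

\begin{definition}[Dimensions and approximation errors]
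    For $a\in\{w,s\}$, let $d_a\ge1$ be the rank of $\Sigmab_a$, and let $\Sigmab_a=\Vb_a\Lambdab_a\Vb_a^\top$ be its reduced spectral decomposition, with $\Vb_a\in\R^{d\times d_a}$. The correlation dimension and the approximation errors are
    \begin{align*}
        \dsw=\|\Vb_s^\top\Vb_w\|_F^2,\qquad
        \rho_a=\min_{\thetab\in\R^d}\E\big[(\phi_a(\xb)^\top\thetab-f_*(\xb))^2\big].
    \end{align*}
\end{definition}

The whitened features $\gammab_a=\Lambdab_a^{-1/2}\Vb_a^\top\phi_a(\xb)\in\R^{d_a}$ are isotropic, and $\phi_a(\xb)=\Vb_a\Lambdab_a^{1/2}\gammab_a$ almost surely. Assumption~\ref{asm:features} gives
\begin{align}\label{eq:cross}
    \Ab:=\E[\gammab_s\gammab_w^\top]=\Vb_s^\top\Vb_w,\qquad \|\Ab\|_F^2=\dsw.
\end{align}
We use sub-gaussianity only through the fourth moment ratio
\begin{align*}
    \kappa=\max_{a\in\{w,s\}}\ \E\|\gammab_a\|_2^4\,/\,d_a^2\ \ge1.
\end{align*}
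It has a dimension-free bound. Let $K$ be a sub-gaussian constant of both whitened features, so that $\E\exp((\vb^\top\gammab_a)^2/K^2)\le2$ for all unit $\vb$. Then each coordinate has fourth moment at most $2K^4$, and hence $\kappa\le2K^4$.

\begin{definition}[Small-ball condition]
    A random vector $\gammab$ satisfies the small-ball condition with constants $C\ge1$ and $\alpha\in(0,1]$ if
    \begin{align}\label{eq:sb}
        \Pr\big[|\vb^\top\gammab|\le\tau\big]\le(C\tau)^\alpha
        \quad\text{for all unit vectors $\vb$ and all $\tau>0$}.
    \end{align}
    We then write $L=C^3e^{15/\alpha}$.
\end{definition}
If two vectors satisfy \eqref{eq:sb} with different constants, both satisfy it with the larger $C$ and the smaller $\alpha$.

\subsection{W2S finetuning}
Draw $n$ i.i.d.\ inputs with labels $\wt\yb=\wt\fb_*+\wt\zb\in\R^n$, where $\wt\zb$ is the noise. Independently, draw $N$ i.i.d.\ unlabeled inputs. For $a\in\{w,s\}$, stack their features as the rows of $\wt\Phib_a\in\R^{n\times d}$ and $\Phib_a\in\R^{N\times d}$, and their whitened features as the rows of $\wt\Gammab_a\in\R^{n\times d_a}$ and $\Gammab_a\in\R^{N\times d_a}$.

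\begin{assumption}[Enough data]\label{asm:data}
    For $a\in\{w,s\}$, both $\wt\Phib_a$ and $\Phib_a$ have rank $d_a$ almost surely. In particular, $N\ge d_s$.
\end{assumption}

The teacher $f_w=\phi_w^\top\thetab_w$ and the student $f_\wts=\phi_s^\top\thetab_\wts$ are the ridgeless least squares fits
\begin{align*}
    \thetab_w=\wt\Phib_w^\dagger\wt\yb,\qquad \thetab_\wts=\Phib_s^\dagger\Phib_w\thetab_w.
\end{align*}
As in \citet{dong2025}, errors are measured on the $N$ unlabeled inputs. For a function $f$, let $\fb\in\R^N$ list its values there, and let $\bar\fb$ be the mean of $\fb$ given all $n+N$ inputs. The excess risk $\frac1N\E\|\fb-\fb_*\|_2^2$ is the sum of
\begin{align*}
    \vari(f)=\frac1N\E\|\fb-\bar\fb\|_2^2
    \qquad\text{and}\qquad
    \bias(f)=\frac1N\E\|\bar\fb-\fb_*\|_2^2.
\end{align*}

\section{Main results}\label{sec:main}
Section~\ref{sec:errors} states the theorem and compares the two proofs. Section~\ref{sec:hyp} examines the hypotheses.

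\subsection{Generalization errors}\label{sec:errors}
Write $d_\wts(N)=\dsw+\frac{d_s}{N}(d_w-\dsw)$.

\begin{theorem}[W2S model, after \citet{dong2025} (proof in \ref{apx:thm})]\label{thm:w2s}
    Under Assumptions~\ref{asm:features} and~\ref{asm:data},
    \begin{align}\label{eq:bias}
        \bias(f_\wts)\le\bias(f_w)+\rho_s,
    \end{align}
    and the following statements hold.
    \begin{enumerate}[label=(\alph*),leftmargin=*]
        \item Let $n>d_w+1$. If $\phi_w(\xb)$ and $\phi_s(\xb)$ are jointly Gaussian, then
        \begin{align}\label{eq:exact}
            \vari(f_\wts)=\frac{\sigma^2}{n-d_w-1}\,d_\wts(N).
        \end{align}
        If $\phi_w(\xb)$ and $\phi_*(\xb)$ are jointly Gaussian, then in \eqref{eq:bias} we have
        \begin{align}\label{eq:teacher_bias}
            \bias(f_w)=\rho_w\Big(1+\frac{d_w}{n-d_w-1}\Big).
        \end{align}
        \item If $\gammab_w$ and $\gammab_s$ satisfy \eqref{eq:sb} and $n\ge\max\{6d_w,12\}/\alpha$, then
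        \begin{align}\label{eq:general}
            \vari(f_\wts)\le12\kappa L^2\cdot\frac{\sigma^2}{n}\,d_\wts(N).
        \end{align}
    \end{enumerate}
\end{theorem}

Together with \eqref{eq:bias}, part (a) contains Theorem~1 of \citet{dong2025}, and part (b) gives the sub-gaussian assertion of their formal restatement. The threshold on $n$ is the one behind their condition $n=\Omega(d_w)$. Nothing beyond Assumption~\ref{asm:data} is required of $N$.

\begin{remark}[Where the proof gets shorter]
    Let $\Pb_s$ be the orthogonal projection onto $\range(\Gammab_s)$. Both proofs reduce the variance to one quantity for the teacher and one for the student:
    \begin{align}\label{eq:MT}
        \Mb=\E\big[(\wt\Gammab_w^\top\wt\Gammab_w)^{-1}\big],\qquad
        T=\frac1N\E\|\Pb_s\Gammab_w\|_F^2.
    \end{align}
    Table~\ref{tab:compare} lists how each is handled.
\end{remark}

\begin{table}[ht]
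    \centering\small
    \caption{Ingredients of the two proofs.}\label{tab:compare}
    \begin{tabular}{l|ll}
        \toprule
        Quantity & \citet{dong2025} & This paper\\
        \midrule
        $\Mb$, Gaussian & inverse Wishart mean (cited) & the classical $\chi^2$ computation\\
        $T$, Gaussian & two traces, evaluated separately & one residual sum of squares\\
        $\Mb$, small-ball & PAC-Bayesian tail bound (cited) & one Gaussian integral (Lemma~\ref{lem:tail})\\
        $T$, small-ball & Gaussian value reused (invalid) & Lemma~\ref{lem:tail} again\\
        \bottomrule
    \end{tabular}
\end{table}

\subsection{Role of the hypotheses}\label{sec:hyp}
Two points in the original statement need care. First, Theorem~1 of \citet{dong2025} assumes that all three features are jointly Gaussian, but the Gaussian clause of their appendix restatement omits $\phi_s$. With that omission the variance identity is false, so we follow their main text. Second, their sub-gaussian bound leaves its constant unspecified. Ours depends on $C$, $\alpha$, and the sub-gaussian constant, and some dependence on the tails is unavoidable.

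\begin{proposition}[Two examples (proof in \ref{apx:examples})]\label{pro:examples}
    Consider features with $d_s=d_w=1$ and $\dsw=0$ that satisfy Assumptions~\ref{asm:features} and~\ref{asm:data}, and whose whitened versions satisfy \eqref{eq:sb} with $C=2$ and $\alpha=1$. Let $n\ge3$ and $N\ge2$.
    \begin{enumerate}[label=(\alph*),leftmargin=*]
        \item There are such features, with $\phi_w(\xb)$ and $\phi_*(\xb)$ jointly Gaussian, for which $\vari(f_\wts)$ is $3N/(N+2)$ times the right side of \eqref{eq:exact}.
        \item There are such features for which $\vari(f_\wts)\ge\frac N3\cdot\frac{\sigma^2}{n}\,d_\wts(N)$.
    \end{enumerate}
\end{proposition}

\begin{remark}[Two repaired steps]
    The original computation of $T$ uses the inclusion $\range(\Gammab_w\Ab^\top)\subseteq\range(\Gammab_s)$. This fails almost surely for jointly Gaussian features with $d_s=d_w=1$, $0<\dsw<1$, and $N\ge2$, although the resulting value $T=d_\wts(N)$ is correct. The original proof then reuses that value for non-Gaussian features, where both examples above contradict it. Our proof uses neither step.
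\end{remark}

\section{Limitations and future directions}
We have derived the W2S theorem from a regression residual and a bound on a Gaussian density. The constant $12\kappa L^2$ is large, and we did not optimize it. Like the original theorem, our result measures the error on the pseudo-labeled inputs, and its non-Gaussian part does not reach sample sizes close to $d_w$. We do not revisit the separate ridge regression analysis of \citet{dong2025}. It would be interesting to know whether a regularized determinant gives a similarly short argument there, with an effective dimension in place of the rank.

\appendix
\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:w2s}}\label{apx:thm}
\begin{proof}[Proof of Theorem~\ref{thm:w2s}]
Linear functions of $\phi_a$ and of $\gammab_a$ form the same class, and $\wt\Gammab_w$ and $\Gammab_s$ have full column rank. The two least squares fits therefore take the values
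\begin{align*}
    \fb_w=\Gammab_w\wt\Gammab_w^\dagger(\wt\fb_*+\wt\zb),\qquad \fb_\wts=\Pb_s\fb_w.
\end{align*}
Let $\betab_a=\E[\gammab_af_*(\xb)]$, so that $\gammab_a^\top\betab_a$ attains the approximation error $\rho_a$.

\textbf{Bias.}
Since $\bar\fb_\wts=\Pb_s\bar\fb_w$, the Pythagorean theorem gives
\begin{align*}
    \|\bar\fb_\wts-\fb_*\|_2^2
    =\|\Pb_s(\bar\fb_w-\fb_*)\|_2^2+\|(\Ib-\Pb_s)\fb_*\|_2^2
    \le\|\bar\fb_w-\fb_*\|_2^2+\|\fb_*-\Gammab_s\betab_s\|_2^2.
\end{align*}
Taking expectations and dividing by $N$ proves \eqref{eq:bias}.

\textbf{Variance.}
Recall $\Mb$ and $T$ from \eqref{eq:MT}. The vector $\wt\Gammab_w^\dagger\wt\zb$ has second moment $\sigma^2\Mb$ and is independent of the unlabeled inputs, so
\begin{align}\label{eq:factor}
    \vari(f_\wts)=\frac1N\E\|\Pb_s\Gammab_w\wt\Gammab_w^\dagger\wt\zb\|_2^2
    =\frac{\sigma^2}{N}\E\tr\big(\Pb_s\Gammab_w\Mb\Gammab_w^\top\Pb_s\big).
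\end{align}
This equals $\sigma^2\mu T$ if $\Mb=\mu\Ib$, and is at most $\sigma^2\mu T$ if $\Mb\preceq\mu\Ib$.

\textbf{(a) Gaussian features.}
By the Schur complement formula, the reciprocal of the $(1,1)$ entry of $(\wt\Gammab_w^\top\wt\Gammab_w)^{-1}$ is the squared distance from the first column of $\wt\Gammab_w$ to the span of the others. The columns are independent standard Gaussian vectors, so this squared distance is $\chi^2_{n-d_w+1}$. Since $\E[1/\chi_k^2]=1/(k-2)$ for $k>2$, rotation invariance gives
\begin{align*}
    \Mb=\frac{1}{n-d_w-1}\,\Ib.
\end{align*}

Suppose $\phi_w,\phi_s$ are jointly Gaussian, and let $\Rb=\Gammab_w-\Gammab_s\Ab$. By \eqref{eq:cross}, $\Rb$ is uncorrelated with $\Gammab_s$, and hence independent of it. Its rows are independent and centered, with $\E[\Rb\Rb^\top]=(d_w-\dsw)\Ib$. As $(\Ib-\Pb_s)\Gammab_w=(\Ib-\Pb_s)\Rb$ and $\tr(\Ib-\Pb_s)=N-d_s$,
\begin{align*}
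    NT=\E\|\Gammab_w\|_F^2-\E\|(\Ib-\Pb_s)\Rb\|_F^2
    =Nd_w-(N-d_s)(d_w-\dsw)=N\,d_\wts(N).
\end{align*}
This proves \eqref{eq:exact}.

Suppose $\phi_w,\phi_*$ are jointly Gaussian. Then $f_*(\xb)-\gammab_w^\top\betab_w\sim\Ncal(0,\rho_w)$ is independent of $\gammab_w$. If $\wt\epsb$ and $\epsb$ list its values on the two samples, then $\bar\fb_w-\fb_*=\Gammab_w\wt\Gammab_w^\dagger\wt\epsb-\epsb$. The vector $\wt\Gammab_w^\dagger\wt\epsb$ is centered, has covariance $\rho_w\Mb$, and is independent of $(\Gammab_w,\epsb)$. Hence $\bias(f_w)=\rho_w\tr\Mb+\rho_w$, which is \eqref{eq:teacher_bias}.

\textbf{(b) Features with a small-ball condition.}
We apply Lemma~\ref{lem:tail} below to each sample. For the teacher, $\alpha n/6\ge2$, so
\begin{align*}
    n\|\Mb\|_2\le\E\big[n\|(\wt\Gammab_w^\top\wt\Gammab_w)^{-1}\|_2\big]
    \le L+\int_L^\infty(L/t)^2\,dt=2L.
\end{align*}

For the student, let $B$ be the event $N\|(\Gammab_s^\top\Gammab_s)^{-1}\|_2\ge eL$. Then $\sqrt{\Pr[B]}\le6d_s/(\alpha N)$. Indeed, this is trivial if $N<6d_s/\alpha$, and otherwise the lemma gives $\sqrt{\Pr[B]}\le e^{-\alpha N/12}\le6/(\alpha N)$. Since $\Pb_s=\Gammab_s(\Gammab_s^\top\Gammab_s)^{-1}\Gammab_s^\top$ is an orthogonal projection,
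\begin{align*}
    \|\Pb_s\Gammab_w\|_F^2\le\frac{eL}{N}\|\Gammab_s^\top\Gammab_w\|_F^2+\mathbf 1_B\|\Gammab_w\|_F^2.
\end{align*}
The matrix $\Gammab_s^\top\Gammab_w$ is a sum of $N$ independent copies of $\gammab_s\gammab_w^\top$, so
\begin{align*}
    \E\|\Gammab_s^\top\Gammab_w\|_F^2
    =N(N-1)\|\Ab\|_F^2+N\,\E\big[\|\gammab_s\|_2^2\|\gammab_w\|_2^2\big]
    \le N^2\dsw+N\kappa d_sd_w.
\end{align*}
Also $\E\|\Gammab_w\|_F^4\le\kappa N^2d_w^2$. Applying Cauchy--Schwarz to the term with $\mathbf 1_B$, we get
\begin{align*}
    T\le eL\,\dsw+\Big(eL\kappa+\frac{6\sqrt\kappa}{\alpha}\Big)\frac{d_sd_w}{N}
    \le6\kappa L\,d_\wts(N).
\end{align*}
The last step uses $\kappa\ge1$, $L\ge15/\alpha$, and $d_\wts(N)\ge\max\{\dsw,\,d_sd_w/N\}$, which holds because $\dsw\le d_w$ and $d_s\le N$. Now \eqref{eq:factor} with $\mu=2L/n$ proves \eqref{eq:general}.
\end{proof}

\begin{lemma}[Lower tail; cf.\ {\citealp[Theorem~4]{mourtada2022}}]\label{lem:tail}
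    Let $\gammab_1,\dots,\gammab_m\in\R^r$ be i.i.d.\ isotropic vectors satisfying \eqref{eq:sb}, and let $\Gb=\sum_{i=1}^m\gammab_i\gammab_i^\top$. If $m\ge6r/\alpha$, then
    \begin{align*}
        \Pr\big[m\|\Gb^{-1}\|_2\ge t\big]\le(L/t)^{\alpha m/6}\qquad\text{for all }t\ge1.
    \end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By \eqref{eq:sb}, every proper subspace has probability zero, so $\Gb$ is invertible almost surely. Put $k=\alpha m/2\ge3r$. We first check that
\begin{align}\label{eq:two}
    \E\det\Gb\le m^r,\qquad
    \E e^{-\thetab^\top\Gb\thetab}\le(C/\|\thetab\|_2)^{2k}\quad\text{for }\thetab\ne\mathbf 0.
\end{align}
Row $j$ of $\Gb$ is $\sum_i\gamma_{ij}\gammab_i^\top$. By multilinearity, $\det\Gb$ is a sum of $m^r$ determinants, each choosing one index $i$ per row. If an index repeats, two rows are parallel and the term vanishes. Otherwise the rows are independent with means $\eb_1^\top,\dots,\eb_r^\top$, and the term has mean $1$. This gives the first bound. The second follows from independence and
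\begin{align*}
    \E e^{-(\thetab^\top\gammab_i)^2}
    =\int_0^\infty\Pr\big[|\thetab^\top\gammab_i|\le\sqrt u\,\big]e^{-u}\,du
    \le\Big(\frac{C}{\|\thetab\|_2}\Big)^\alpha\int_0^\infty u^{\alpha/2}e^{-u}\,du,
\end{align*}
where the last integral is at most $1$ by Jensen's inequality.

\textbf{The noise is rarely large.}
Given $\Gb$, draw $\xib\sim\Ncal(\mathbf 0,\Gb^{-1})$. By Cauchy--Schwarz and \eqref{eq:two}, the unconditional density of $\xib$ at $\thetab$ is
\begin{align*}
    (2\pi)^{-r/2}\,\E\Big[\sqrt{\det\Gb}\ e^{-\thetab^\top\Gb\thetab/2}\Big]
    \le\Big(\frac{m}{2\pi}\Big)^{r/2}\Big(\frac{C}{\|\thetab\|_2}\Big)^{k}.
\end{align*}
Let $\omega_r$ be the volume of the unit ball in $\R^r$. The density of $\Ncal(\mathbf 0,\Ib/m)$ is at least $(\frac{m}{2\pi})^{r/2}e^{-m/2}$ on this ball, so $(\frac{m}{2\pi})^{r/2}\omega_r\le e^{m/2}$. Integrating in polar coordinates, and using $r\le k/3$ and $t\ge1$, we obtain
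\begin{align}\label{eq:upper}
    \Pr\big[\|\xib\|_2^2\ge t\big]
    \le\Big(\frac{m}{2\pi}\Big)^{r/2}\omega_r\,\frac{r}{k-r}\,C^kt^{-(k-r)/2}
    \le e^{m/2}C^kt^{-k/3}.
\end{align}

\textbf{A small eigenvalue makes it large.}
Fix $\Gb$ with $m\|\Gb^{-1}\|_2\ge t$. The component of $\xib$ along a top eigenvector of $\Gb^{-1}$ is a centered Gaussian of variance at least $t/m$. For independent standard Gaussians $g_1,\dots,g_m$, it follows that
\begin{align*}
    \Pr\big[\|\xib\|_2^2\ge t\ \big|\ \Gb\big]
    \ge\Pr\Big[\frac{g_1+\dots+g_m}{m}\ge1\Big]
    \ge\Pr[g_1\ge1]^m\ge e^{-2m},
\end{align*}
since $\Pr[g_1\ge1]>0.15>e^{-2}$. Comparing with \eqref{eq:upper} gives
\[
    \Pr\big[m\|\Gb^{-1}\|_2\ge t\big]\le e^{5m/2}C^kt^{-k/3}=(L/t)^{\alpha m/6}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{pro:examples}}\label{apx:examples}
These examples play no part in the proof of Theorem~\ref{thm:w2s}.

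\begin{proof}[Proof of Proposition~\ref{pro:examples}]
Let $g,h$ be independent standard Gaussians, and let the subscript $i$ denote values at the $i$-th unlabeled input. In both examples $d_\wts(N)=1/N$ and $\Mb$ is a scalar, so $\vari(f_\wts)=\sigma^2\Mb T$ by \eqref{eq:factor}.

(a) In $\R^3$, take $\phi_w=g\,\eb_1$, $\phi_s=\sign(h)|g|\,\eb_2$, and $\phi_*=h\vb$, where $\vb\perp\eb_1$ is a unit vector with $\vb^\top\eb_2=\E|gh|=2/\pi$. The assumptions hold, and $\phi_w,\phi_*$ are jointly Gaussian. Here $\gamma_w=g$ and $\gamma_s=\varepsilon g$, where $\varepsilon=\sign(gh)$ is a uniform sign independent of $g$. Thus $\Mb=1/(n-2)$, and with $\gb=(g_1,\dots,g_N)$,
\begin{align*}
    T=\frac1N\E\frac{(\sum_i\varepsilon_ig_i^2)^2}{\|\gb\|_2^2}
    =\E\frac{g_1^4}{\|\gb\|_2^2}
    =\frac{\E g_1^4\cdot\E\|\gb\|_2^2}{\E\|\gb\|_2^4}
    =\frac{3}{N+2}.
\end{align*}
The third equality uses the independence of the length and the direction of $\gb$.

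(b) Let $b\sim\mathrm{Bernoulli}(\delta)$ be independent of $g,h$, and put $\eta=\sqrt{(1+b/\delta)/2}$. Take $\phi_w=\eta g\,\eb_1$ and $\phi_s=\phi_*=\eta h\,\eb_2$. For each $\delta\in(0,1)$ these features are sub-gaussian, and $\E\eta^2=1$. Since $\eta^2\ge1/2$, condition \eqref{eq:sb} holds with $C=2$ and $\alpha=1$. Averaging over the $g_i$, and then keeping only the event $b_1=1$, $b_2=\dots=b_N=0$, gives
\begin{align*}
    T=\E\frac{\eta_1^4h_1^2}{\sum_i\eta_i^2h_i^2}
    \ge\frac{(1-\delta)^{N-1}}{2}\,\E\frac{h_1^2}{h_1^2+\delta\sum_{i\ge2}h_i^2}
    \longrightarrow\frac12\qquad\text{as }\delta\to0.
\end{align*}
So $T\ge1/3$ for small $\delta$. Finally, $\Mb\ge1/n$ by Jensen's inequality, and hence $\vari(f_\wts)\ge\sigma^2/(3n)$.
\end{proof}

\end{document}
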